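\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bbm,fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\reg}{\operatorname{reg}}

\title{Localized conformal aggregation beyond the square-root rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short a prediction set can be when it is built from $K$ regression models and must have distribution-free coverage. Existing oracle inequalities bound the excess length over the best model by a term of order $\sqrt{\log K/n}$. We construct nested conformal sets, based on a localized weighted vote, whose excess expected length is of order $\{\log(nK)/n\}^{2/3}$ on average over coverage levels. A corresponding bound holds against oracles that use different models in different regions. We assume only a fourth moment and that the benchmark length is strongly convex in the level; every model may be misspecified. Lower bounds, matching up to a logarithmic factor, determine how many levels can suffer a given excess. The improvement is out of reach of model selection. Every valid rule that returns a single interval, or a union of intervals centred at the candidate models, is confined to the square-root rate.
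\end{abstract}

\section{Introduction}

Conformal prediction turns any regression estimator into a prediction set with finite-sample coverage \citep{vovk2005,lei2013}. Since coverage is automatic, the quality of the estimator shows up in the length of the set. An analyst with $K$ candidate estimators would like a valid set that is as short as that of the best candidate, where the best candidate may change across the covariate space. In this paper we ask how closely this goal can be met with a calibration sample of size of order $n$.

The usual approach is to select a model and protect coverage against the selection. \citet{yang2025} do so by sample splitting. For Lipschitz residual quantile functions, their bound on the excess length has order $\sqrt{\log K/n}$. \citet{liang2024} remove the split and return a union of intervals around the competing models, and \citet{hegazy2025} allow a randomized choice at each test point. Candidates have also been combined by voting \citep{gasparin2024} and by intersection \citep{xu2025}. We know of no guarantee in this literature that improves on the square-root rate for arbitrary misspecified candidates.

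A second line of work adapts the calibration to the location of the test point \citep{guan2023,hore2025}; see \citet{conrad2026} for finite-sample bounds. Our starting point is the procedure LCP-MS of \citet{wang2026}, which joins the two lines. It finds the model with the shortest localized interval at each of a range of levels and returns the union of these intervals. \citet{wang2026} prove marginal coverage and study length by simulation, where LCP-MS is usually, though not always, shorter than the best single model. This leaves open whether picking the locally shortest interval is the right way to use several models.

We show that it is not, and we identify the optimal rate. Suppose that the benchmark may use a different model and radius in each of $s$ regions, taken from a dictionary $\cH$ of localizers, and put
\begin{equation}\label{eq:rho}
\rho:=\frac{s\log(nK|\cH|)}{n}.
\end{equation}
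When the benchmark length is a strongly convex function of the miscoverage level $\alpha$, the minimax excess expected length is as follows, up to a logarithmic factor that disappears when $\log(n|\cH|)=O(\log K)$.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
Valid rules & worst level & average over levels\\
\hline
unrestricted & $\rho^{1/2}$ & $\rho^{2/3}$\\
one interval, with any centre & at least $\rho^{1/2}$ & at least $\rho^{1/2}$\\
unions of intervals centred at the models & at least $\rho^{1/2}$ & at least $\rho^{1/2}$\\
\hline\hline
\end{tabular}
\end{center}
The average is of the positive part of the excess, so gains at one level cannot hide losses at another. A single procedure attains both entries in the first row, without knowing $s$ or the regions. The last row contains LCP-MS, with any localizer.

The reason for the faster rate can be seen with two intervals of equal length and nearly equal coverage. Deciding which is better is hard, and this is the source of the square-root rate. Usually, however, no decision is needed. Each level has a price at which length is traded against coverage. If the response density on the symmetric difference of the two intervals is above this price, their union beats both. If it is below, their intersection does. The difficult case is a coincidence between density and price, and because the total mass is one, coincidences involving much mass can occur at only a few prices. Theorem~\ref{thm:price} makes this precise with no assumption on the distribution.

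That aggregation can beat selection is classical for the squared and logarithmic losses \citep{tsybakov2003,juditsky2008}. Length and miscoverage are linear in the indicator of a set, so the curvature used there is absent. Fast rates for sets have instead rested on margin conditions \citep{polonik1995}, which do not remove the square-root term unless some candidate is close to the Bayes rule \citep{lecue2007}. Our construction borrows from defensive forecasting \citep{vovk2005df}, multicalibration \citep{hebert2018} and the second-order update of \citet{cesa2007}. The closest work in technique concerns omniprediction for binary outcomes \citep{gopalan2022}. There, \citet{okoroafor2025} and \citet{gibbs2025} obtain the square-root rate at all decision thresholds at once, \citet{okoroafor2026} and \citet{liu2026} obtain faster rates for classes of proper losses, and the exponent $2/3$ appears in squared multicalibration error \citep{luo2025}. To our knowledge, the count of difficult levels, the resulting minimax rate for length, and the separation from selection rules are new.

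\section{A new localized conformal aggregation}

We observe independent pairs $(X_i,Y_i)_{i=1}^{2n}$ from an unknown distribution $P$ on $\cX\times\R$, where $n\ge16$, and wish to cover the response of a further independent pair $(X,Y)$. Write $\cD_1$ for the first $n$ pairs. The models $f_1,\ldots,f_K$ are fixed measurable functions. We are also given a finite dictionary $\cH$ of measurable localizers $H:\cX\to[0,1]$ that contains the constant function $1$. Examples are indicators of cells and normalized kernels, at as many locations and bandwidths as desired. For a subset of $\R$, $|\cdot|$ denotes Lebesgue measure. For a possibly randomized band $B$, held fixed, let
\[
\miss(B):=\pr\{Y\notin B(X)\},\qquad \len(B):=\E|B(X)|.
\]

A \emph{local selector} of size $s$ consists of $H_1,\ldots,H_s\in\cH$ with $\sum_gH_g\equiv1$, indices $k_g\in[K]$ and radii $r_g\ge0$. At $x$ it draws $g$ with probability $H_g(x)$ and reports $[f_{k_g}(x)-r_g,f_{k_g}(x)+r_g]$. The oracle length is
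\[
\ell_s(\alpha):=\inf\{\len(B): B\text{ is a local selector of size at most }s,\ \miss(B)\le\alpha\}.
\]
Thus $\ell_1$ is the length of the best single model. The infimum also includes the population analogue of LCP-MS, which uses in each region the model with the smallest local residual quantile.

We first learn a conformity score from $\cD_1$. The score will be a forecast $p(y\mid x)$ of the response density. We do not ask it to be consistent, and $P$ need not have a density. We ask only that its level sets cannot be improved much by a local union or intersection with a candidate interval.

Let $J:=\lceil n\log n\rceil$, and for an integer $j$ and $v>0$ define
\[
\phi_j(v):=\min\{1,(n\log v-j+1)_+\}.
\]
This function rises from $0$ at $e^{(j-1)/n}$ to $1$ at $e^{j/n}$. A \emph{test} is a tuple $\tau=(H,k,r,j,\eta,\pm)$ with
\[
H\in\cH,\quad k\in[K],\quad r\in\{0\}\cup\{e^{i/n}:i\in\mathbb Z,\ |i|\le2J\},\quad |j|\le J,
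\]
and with $\eta=\eta_\tau$ an integer power of $2$ in $[1/n,1/16]$. According to its sign, its test function $h_\tau(x,y,v)$ is
\begin{align*}
h^+(x,y,v)&:=H(x)\,\one\{|y-f_k(x)|\le r\}\,\{1-\phi_j(v)\},\\
h^-(x,y,v)&:=-H(x)\,\one\{|y-f_k(x)|>r\}\,\phi_j(v).
\end{align*}
The first marks what a union would add to a level set, and the second marks what an intersection would remove. Both are continuous and nonincreasing in $v$. The number of tests is $N=O(K|\cH|n^2\log^3n)$.

Start from weights $W_{\tau,1}:=1/N$, and let $q(y):=\frac12(1+|y|)^{-2}$ be a reference density. For $t=1,\ldots,n$, put
\[
V_t(x,y,v):=\sum_\tau W_{\tau,t}\,\eta_\tau\,h_\tau(x,y,v).
\]
For $c\ge1/n$, let $p_t^c(y\mid x)$ be the solution $v>0$ of
\begin{equation}\label{eq:root}
V_t(x,y,v)+\frac{q(y)}{nv}=c .
\end{equation}
Let $c_t(x)$ be the smallest $c\ge1/n$ with $\int p_t^c(y\mid x)\,dy\le1$, and set $p_t(\cdot\mid x):=p_t^{c_t(x)}(\cdot\mid x)$. Writing $h_{\tau,t}(x,y):=h_\tau(x,y,p_t(y\mid x))$, we update the weights by
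\begin{equation}\label{eq:update}
\begin{aligned}
Z_{\tau,t}&:=h_{\tau,t}(X_t,Y_t)-\int h_{\tau,t}(X_t,y)\,p_t(y\mid X_t)\,dy,\\
W_{\tau,t+1}&:=W_{\tau,t}(1+\eta_\tau Z_{\tau,t}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:forecast}
For every data sequence, the forecasts are well defined and satisfy $p_t(y\mid x)\ge q(y)/(2n)$. The weights are positive, and $\sum_\tau W_{\tau,t}\le3$ for all $t\le n+1$.
\end{lemma}

\begin{proof}
Suppose that the weights at time $t$ are positive and sum to at most $1+2(t-1)/n$, so that $|V_t|\le1/2$. Fix $x$. The left side of \eqref{eq:root} is continuous and strictly decreasing in $v$. It tends to $\infty$ as $v\downarrow0$, and $V_t\le0$ for $v\ge e^{J/n}$. Hence the solution exists and is unique. It is continuous and decreasing in $c$ and tends to $0$ as $c\to\infty$. It is at most $e^{J/n}$ everywhere, and at most $q(y)$ outside the bounded union of the candidate intervals, where $V_t\le0$. By dominated convergence, its integral is continuous in $c$ and tends to $0$. So $c=c_t(x)$ exists, and either $c=1/n$ or $\int p_t=1$.

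At $c=1$ the solution is at most $2q/n$, so $c_t(x)\le1$. Equation \eqref{eq:root} then gives $p_t\ge q/(2n)$. Each $h_\tau$ has constant sign and is bounded by $1$ in absolute value, so $|Z_{\tau,t}|\le1$ and the weights stay positive. Finally, \eqref{eq:root} at $x=X_t$ gives
\[
\sum_\tau(W_{\tau,t+1}-W_{\tau,t})
=c-\frac{q(Y_t)}{np_t(Y_t\mid X_t)}-\int\Bigl(cp_t-\frac qn\Bigr)
\le c\Bigl(1-\int p_t\Bigr)+\frac1n\le\frac2n .\qedhere
\]
\end{proof}

We now calibrate on the second half of the data. Let $\xi=(T,U,U')$ have independent coordinates, with $T$ uniform on $[n]$ and $U,U'$ uniform on $[0,1)$. Define the score and its level sets by
\[
S(x,y,\xi):=\frac{\lfloor n\log p_T(y\mid x)+U\rfloor+U'}{n},\qquad D_z(x):=\{y:S(x,y,\xi)\ge z\}.
\]
Since $|S-\log p_T|\le2/n$ and $\int p_T\le1$, we have
\begin{equation}\label{eq:size}
|D_z(x)|\le2e^{-z}.
\end{equation}
Compute $S_i:=S(X_{n+i},Y_{n+i},\xi_i)$ for $i\in[n]$, using independent copies $\xi_i$ of $\xi$. Let $S_{(1)}\le\cdots\le S_{(n)}$ be their order statistics and $S_{(0)}:=-\infty$. The prediction set is
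\begin{equation}\label{eq:final}
\hat C_\alpha(x):=D_{S_{(\lfloor\alpha(n+1)\rfloor)}}(x).
\end{equation}
As a function of $y$, $V_t(x,y,v)$ is a constant plus a nonnegative combination of the indicators $\one\{|y-f_k(x)|\le r\}$. By \eqref{eq:root}, apart from the term involving $q$, the set $\hat C_\alpha(x)$ therefore consists of the responses that win enough votes from the candidate intervals, with voting weights that depend on $x$. It is a finite union of intervals.

\begin{theorem}\label{thm:valid}
The sets $\hat C_\alpha(x)$ decrease as $\alpha$ increases. For every $P$ and every $\alpha\in(0,1)$,
\[
1-\alpha\le\pr\{Y\in\hat C_\alpha(X)\}<1-\alpha+\frac1{n+1}.
\]
\end{theorem}

\begin{proof}
Nestedness is immediate from \eqref{eq:final}. Given $\cD_1$, the scores $S_1,\ldots,S_n,S(X,Y,\xi)$ are exchangeable, and they are almost surely distinct because of $U'$. The miscoverage probability is thus $\lfloor\alpha(n+1)\rfloor/(n+1)$.
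\end{proof}

\section{Oracle inequalities for length}

We begin with a statement that holds for every distribution. At a price $\lambda>0$ per unit length, define the cost of a band and the oracle cost by
\[
R_\lambda(B):=\miss(B)+\lambda\len(B),\qquad R^*_\lambda:=\inf_BR_\lambda(B),
\]
where the infimum is over local selectors of size at most $s$. The oracle may thus change its regions, models and radii with the price. Given $\cD_1$, the regret at log-price $z$ is
\[
\reg(z):=R_{e^z}(D_z)-R^*_{e^z}.
\]

\begin{theorem}\label{thm:price}
There is a universal constant $C$ with the following property. For every $P$, on an event $\Omega$ determined by $\cD_1$ with $\pr(\Omega)\ge1-n^{-5}$, for all $s\ge1$ and all $\epsilon\ge C\rho$, the set
\[
\{z\in[-\log n,\log n]:\reg(z)>\epsilon\}
\]
can be covered by at most $C\rho/\epsilon^2$ intervals of length $C\rho/\epsilon$.
\end{theorem}

In particular, this set is empty if $\epsilon>\sqrt{C\rho}$, and its measure is at most $C^2\rho^2/\epsilon^3$. So for small $\rho$ the regret never exceeds order $\rho^{1/2}$, and its positive part has average $O(\rho^{2/3})$ over each unit interval of these log-prices.

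\begin{proof}
\emph{Step 1: the forecast passes every test.} Let $\bar\E$ denote expectation over $(X,Y,T)$ given $\cD_1$. The true and forecast masses of a test are
\[
m_\tau:=\bar\E|h_{\tau,T}(X,Y)|,\qquad \hat m_\tau:=\bar\E\int|h_{\tau,T}(X,y)|\,p_T(y\mid X)\,dy .
\]
Fix $\tau$, drop it from $Z_{\tau,t}$ and $\eta_\tau$, and let $\E_t$ condition on the first $t-1$ observations. Since $(a-b)^2\le a+b$ for $a,b\in[0,1]$,
\[
\frac1n\sum_t\E_tZ_t=\pm(m_\tau-\hat m_\tau),\qquad \frac1n\sum_t\E_tZ_t^2\le m_\tau+\hat m_\tau ,
\]
where $\pm$ is the sign of the test. The inequality $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$ shows, by successive conditioning, that
\[
\prod_{t=1}^n\frac{\exp(\eta\E_tZ_t-2\eta^2\E_tZ_t^2)}{1+\eta Z_t}
\]
has expectation at most $1$. Let $\Omega$ be the event that this product is at most $Nn^5$ for all tests. Markov's inequality gives $\pr(\Omega)\ge1-n^{-5}$. By Lemma~\ref{lem:forecast}, $\prod_t(1+\eta Z_t)=NW_{\tau,n+1}\le3N$. Hence, with $\kappa:=n^{-1}\log(3N^2n^5)$, on $\Omega$ we have
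$\pm(m_\tau-\hat m_\tau)\le2\eta(m_\tau+\hat m_\tau)+\kappa/\eta$. As $\eta\le1/16$, rearranging yields
\begin{equation}\label{eq:pass}
\pm(m_\tau-\hat m_\tau)\le8\eta\hat m_\tau+2\kappa/\eta .
\end{equation}
Note that $s\kappa=O(\rho)$. We work on $\Omega$ from now on.

\emph{Step 2: only mass near the price contributes to regret.} Define a measure on $\R$, of total mass at most $1$, by
\[
\nu(E):=\bar\E\int p_T(y\mid X)\,\one\{\log p_T(y\mid X)\in E\}\,dy .
\]
We claim that, for a universal $C_0$,
\begin{equation}\label{eq:key}
\reg(z)\le C_0\Bigl\{\delta\,\nu([z-\delta,z+\delta])+\frac\rho\delta\Bigr\}\qquad\text{for all }|z|\le\log n,\ 0<\delta\le1 .
\end{equation}

Let $\lambda=e^z$, and let $B$ be a local selector of size at most $s$. Replacing by $0$ any radius with $2\lambda r_g\ge1$ does not increase $R_\lambda(B)$. The other radii are less than $n/2$, and rounding them up to the grid increases $R_\lambda(B)$ by at most $\max(e^{1/n}-1,2\lambda n^{-2})\le2/n$. At this cost we may assume that all radii are on the grid.

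Given $T$, the probability that $y\in D_{j/n}(x)$ is $\phi_j(p_T(y\mid x))$. For $D_z$, this probability interpolates linearly in $z$ between consecutive points $j/n$. It therefore suffices to bound $R_\lambda(D_{j/n})$ for $j\in\{\lfloor nz\rfloor,\lceil nz\rceil\}$. Fix such a $j$ and an admissible $\eta$. Let $h_g^\pm$ and $m_g^\pm$ belong to the tests $(H_g,k_g,r_g,j,\eta,\pm)$, and abbreviate $p=p_T(y\mid X)$. Then
\begin{align*}
R_\lambda(D_{j/n})-R_\lambda(B)
&=\sum_g\Bigl\{m_g^+-m_g^--\lambda\,\bar\E\int(|h_g^+|-|h_g^-|)\,dy\Bigr\}\\
&\le\sum_g\bar\E\int\Bigl[|h_g^+|\{(1+8\eta)p-\lambda\}+|h_g^-|\{\lambda-(1-8\eta)p\}\Bigr]dy+\frac{4s\kappa}\eta ,
\end{align*}
by \eqref{eq:pass}. Recall that $1/n\le\eta\le1/16$. Where $h_g^+\ne0$ we have $p<\lambda e^{1/n}$, so $(1+8\eta)p-\lambda$ is at most $9\eta p$, and it is positive only if $\log p>z-8\eta$. Where $h_g^-\ne0$ we have $p>\lambda e^{-2/n}$, so $\lambda-(1-8\eta)p$ is at most $11\eta p$, and it is positive only if $\log p<z+16\eta$. Since $\sum_g(|h_g^+|+|h_g^-|)\le1$, we conclude that
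\[
\reg(z)\le11\eta\,\nu([z-16\eta,z+16\eta])+\frac{4s\kappa}\eta+\frac2n .
\]
If $\delta\ge32/n$, choosing $\eta\in(\delta/32,\delta/16]$ proves \eqref{eq:key}. If $\delta<32/n$, then $\rho/\delta\ge1/32$, while $\reg(z)\le3$ by \eqref{eq:size}. So \eqref{eq:key} holds in that case too.

\emph{Step 3: few prices can carry much mass.} For $\epsilon\ge2C_0\rho$, take $\delta=2C_0\rho/\epsilon$. If $\reg(z)>\epsilon$, then \eqref{eq:key} gives
\[
\nu([z-\delta,z+\delta])>\frac{\epsilon^2}{4C_0^2\rho}.
\]
A collection of such points with pairwise distances exceeding $2\delta$ has at most $4C_0^2\rho/\epsilon^2$ elements, because $\nu(\R)\le1$. The intervals of radius $2\delta$ around a maximal collection form the required cover.
\end{proof}

We now pass from prices to coverage levels. Fix an interval $I=[a_0,a_1]\subset(0,1)$, a nondegenerate closed interval $I_0$ in its interior, and $A\ge1$. For a twice continuously differentiable \emph{benchmark} $\ell:I\to\R$, call the pair $(P,\ell)$ \emph{regular} if
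\begin{equation}\label{eq:regular}
\E Y^4\le A^4,\qquad\text{and}\qquad \ell_s\le\ell\le A,\quad 1/A\le\ell''\le A\quad\text{on }I.
\end{equation}

For example, take any $H_1,\ldots,H_s\in\cH$ summing to one and any models $k_1,\ldots,k_s$, such as the locally best ones. Let $r_g(\alpha)$ be the $(1-\alpha)$-quantile of $|Y-f_{k_g}(X)|$ when $P$ is reweighted by $H_g$, and let $\ell(\alpha)=2\sum_g\E\{H_g(X)\}r_g(\alpha)$. If this absolute residual has density $\pi_g$, then $r_g''=-\pi_g'(r_g)/\pi_g(r_g)^3$. So the conditions on $\ell$ hold for some $A$ whenever these $s$ univariate densities are positive, with continuous negative derivative, on the relevant range of quantiles. This concerns only the models used by the benchmark. It imposes no smoothness in $x$ and no margin condition, and the benchmark may be far longer than the optimal set.

From here on, $c$ and $C$ denote positive constants that depend only on $I$, $I_0$ and $A$. We write
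\[
\Delta(\alpha):=\E|\hat C_\alpha(X)|-\ell(\alpha)
\]
for the excess length, where the expectation is over all the data and the randomization.

\begin{theorem}\label{thm:main}
Let $(P,\ell)$ be regular and $\rho\le c$. Then $\sup_{\alpha\in I_0}\Delta(\alpha)\le C\rho^{1/2}$, and for every measurable $F\subseteq I_0$ of positive measure,
\begin{equation}\label{eq:main}
\frac1{|F|}\int_F\Delta(\alpha)_+\,d\alpha\le C\min\Bigl\{\rho^{1/2},\Bigl(\frac\rho{|F|}\Bigr)^{2/3}\Bigr\}.
\end{equation}
In particular,
\[
\int_{I_0}\Delta(\alpha)_+\,d\alpha\le C\rho^{2/3},\qquad
|\{\alpha\in I_0:\Delta(\alpha)>t\rho^{2/3}\}|\le Ct^{-3/2}\quad\text{for all }t>0 .
\]
\end{theorem}

\begin{proof}
Choose a closed interval $I_1$ that contains $I_0$ in its interior and lies in the interior of $I$. Given $\cD_1$, the map $z\mapsto\miss(D_z)$ is the distribution function of $S(X,Y,\xi)$, and it is continuous. Let $z(a)$ be the corresponding quantile function, so that $\miss(D_{z(a)})=a$, and put
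\[
G(a):=\len(D_{z(a)})-\ell(a),\qquad a\in I_1 .
\]
Since $\ell\ge\ell_s$, we have
\begin{equation}\label{eq:dual}
R^*_\lambda\le a'+\lambda\ell(a')\qquad\text{for all }a'\in I,\ \lambda>0 .
\end{equation}
Taking $c$ small ensures that $n$ is large. Steps 1 and 2 are on the event $\Omega$.

\emph{Step 1: a difficult price affects only nearby levels.} Let $d_0:=\min I_1-a_0$ and $z_0:=\log\{d_0/(2A)\}$. By \eqref{eq:dual} at $a'=a_0$ and Theorem~\ref{thm:price},
\[
\miss(D_{z_0})\le a_0+d_0/2+C\sqrt\rho<\min I_1 .
\]
So $z(a)>z_0$ for all $a\in I_1$. If $z(a)>\log n$, then $G(a)\le2/n$ by \eqref{eq:size}. Otherwise, write $z=z(a)$, and let $a^*(z)$ be the minimizer of $a'\mapsto\ell(a')+e^{-z}a'$ over $I$. Applying \eqref{eq:dual} at $a^*(z)$ and then strong convexity,
\begin{align}
G(a)&\le e^{-z}\reg(z)-\bigl\{\ell(a)+e^{-z}a-\ell(a^*(z))-e^{-z}a^*(z)\bigr\}\notag\\
&\le e^{-z_0}\reg(z)_+-\frac{\{a-a^*(z)\}^2}{2A}.\label{eq:near}
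\end{align}
In particular, $G\le C\sqrt\rho$ on $I_1$. Strong convexity also gives $|a^*(z)-a^*(z')|\le A|e^{-z}-e^{-z'}|$, so $a^*$ is $C$-Lipschitz on $[z_0,\infty)$.

\emph{Step 2: counting levels.} We claim that
\begin{equation}\label{eq:weak}
|\{a\in I_1:G(a)>u\}|\le C\rho u^{-3/2}\qquad\text{for all }u>0 .
\end{equation}
We may assume that $u\ge e^{-z_0}\rho^{2/3}$, since the claim is otherwise trivial for large $C$. Then $u\ge2/n$. If $G(a)>u$, then by \eqref{eq:near} there is $\epsilon\in\{2^ie^{z_0}u:i=0,1,\ldots\}$ with
\[
\epsilon<\reg(z(a))\le2\epsilon,\qquad |a-a^*(z(a))|\le C\sqrt\epsilon .
\]
As $\epsilon\ge\rho^{2/3}$ and $\rho$ is small, Theorem~\ref{thm:price} applies to $\epsilon$. Together with the Lipschitz property of $a^*$, it shows that the levels associated with a given $\epsilon$ lie in a set of measure at most
\[
\frac{C\rho}{\epsilon^2}\Bigl(\frac\rho\epsilon+\sqrt\epsilon\Bigr)\le C\rho\epsilon^{-3/2}.
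\]
Summing the geometric series proves \eqref{eq:weak}.

\emph{Step 3: calibration costs $O(1/n)$.} Let $\alpha\in I_0$ and $i=\lfloor\alpha(n+1)\rfloor\ge1$. Almost surely $S_{(i)}=z(\beta)$, where $\beta\sim\mathrm{Beta}(i,n+1-i)$ is independent of $\cD_1$. Write $b_\alpha$ for the density of $\beta$. We have $|\E\beta-\alpha|\le1/n$ and $\E(\beta-\alpha)^2\le C/n$, and Hoeffding's inequality gives $\pr(\beta\notin I_1)\le2e^{-cn}$. The bounds on $\ell$ and $\ell''$ imply $|\ell'|\le C$, so a Taylor expansion at $\alpha$ yields
\[
\E[\ell(\beta)\one\{\beta\in I_1\}]\le\ell(\alpha)+C/n .
\]
By \eqref{eq:size} and Lemma~\ref{lem:forecast}, $|\hat C_\alpha(X)|\le Cn\max_{t\le n}(1+|Y_{n+t}|)^2$, whose second moment is at most $Cn^3$. The event $\Omega^c\cup\{\beta\notin I_1\}$ has probability at most $Cn^{-5}$. By the Cauchy--Schwarz inequality, it contributes at most $C/n$ to the expected length. Therefore
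\begin{equation}\label{eq:smooth}
\Delta(\alpha)_+\le\E\Bigl[\one_\Omega\int_{I_1}G(a)_+\,b_\alpha(a)\,da\Bigr]+\frac Cn .
\end{equation}
With Step 1, this proves the bound $C\rho^{1/2}$.

The $n$ densities of $\mathrm{Beta}(i,n+1-i)$, $i\in[n]$, sum to $n$, and each is used on a set of levels of measure $1/(n+1)$. Hence $b_F:=\int_Fb_\alpha\,d\alpha$ satisfies $0\le b_F\le1$ and $\int b_F=|F|$. By \eqref{eq:weak}, on $\Omega$,
\[
\int_{I_1}G_+\,b_F\le\int_0^\infty\min\{|F|,C\rho u^{-3/2}\}\,du\le C\rho^{2/3}|F|^{1/3}.
\]
Integrating \eqref{eq:smooth} over $F$ now proves \eqref{eq:main}. The last two claims follow on taking $F=I_0$ and $F=\{\alpha\in I_0:\Delta(\alpha)>t\rho^{2/3}\}$.
\end{proof}

The theorem also has a consequence for a fixed level. Consider any sequence of regular problems with $n=2^i$ and $\rho\le c$, in which $P$, $K$, $s$ and the models may all change with $i$. Taking $t=i$ and applying the Borel--Cantelli lemma, almost every $\alpha\in I_0$ satisfies $\Delta(\alpha)\le\rho^{2/3}\log_2n$ for all large $i$.

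\section{Lower bounds}

We show first that \eqref{eq:main} is sharp for every size of $F$, and then that selection cannot attain it. A \emph{valid rule} is any jointly measurable, possibly randomized construction of sets $\hat C_\alpha(x)$ from the $2n$ observations that has coverage at least $1-\alpha$ for every $P$ and every $\alpha\in I_0$. Its sets need not be nested. We keep the notation $\Delta$ for its excess length. Throughout this section $A\ge16$, $K\ge3$, and
\[
d:=\lfloor\log_2(K-1)\rfloor,\qquad \rho_0:=sd/n .
\]

The constructions have a common form. The covariate $x=(g,i)$ is uniform on $[s]\times[d]$, and $\cH$ consists of the constant $1$ and the indicators of the $s$ values of $g$. The models include $f_\omega(g,i)=b\omega_i$ for all $\omega\in\{-1,1\}^d$, where $b>0$ is specified below, and are repeated if necessary to make $K$ in total. A local selector of size $s$ can therefore use the centres $b\sigma_x$ for any signs $(\sigma_x)$. Note that $\rho_0\asymp\rho$ if $s\le n$ and $K$ is at least a fixed positive power of $n$.

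The distributions will be indexed by independent uniform signs. For an integer $M\ge1$, we set
\begin{equation}\label{eq:theta}
\theta:=\tfrac1{16}\sqrt{M\rho_0},
\end{equation}
which will be at most $1/2$. Reversing one sign will exchange the conditional probabilities $(1\pm\theta)/2$ of two parts of an event of probability at most $1/(Msd)$, and change nothing else. The Kullback--Leibler divergence per observation is then at most
\[
\frac{\theta}{Msd}\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2}{Msd}.
\]
By Pinsker's inequality, the two laws of the whole sample satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\{3n\theta^2/(Msd)\}^{1/2}\le1/8 .
\end{equation}
Finally, let $\psi(u):=u+u^2/2$ for $u\in[0,1]$. In the proofs we may assume that all expected lengths are finite.

\begin{theorem}\label{thm:lower}
Let $\rho_0\le c$ and $0<w\le c$. There exist $K$ models, a dictionary with $|\cH|\le s+1$ and a set $F\subseteq I_0$ with $|F|=w$ such that every valid rule satisfies, for some regular pair $(P,\ell)$,
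\[
\frac1{|F|}\int_F\Delta(\alpha)\,d\alpha\ge c\min\Bigl\{\rho_0^{1/2},\Bigl(\frac{\rho_0}{|F|}\Bigr)^{2/3}\Bigr\}.
\]
In particular, no valid rule can guarantee $\int_{I_0}\Delta_+=o(\rho_0^{2/3})$ or $\sup_{I_0}\Delta=o(\rho_0^{1/2})$.
\end{theorem}

\begin{proof}
Let $M$ satisfy $M^3\rho_0\le1/4$, so that $\theta\le1/(32M)$. Put $b:=1/(8M)$ and $\delta:=\theta/(4M)\le1/(128M^2)$, and include the zero function among the models. Let $\Pi$ be the linear interpolant of $\psi$ at the points $j/M$. Its $j$th segment has midpoint $u_j=(j-\frac12)/M$ and slope $\mu_j=1+u_j\in[1,2]$. Define
\[
E_j^+:=\Bigl(\tfrac12\Pi\bigl(\tfrac{j-1}M\bigr),\tfrac12\Pi\bigl(\tfrac jM\bigr)\Bigr],\qquad E_j^-:=-E_j^+,
\]
each of length $\mu_j/(2M)$. Given signs $\sigma_{j,x}$ and $X=x$, let $Y$ have the density $p_x$ that equals $(1\pm\theta\sigma_{j,x})/\mu_j$ on $E_j^\pm$. Then $E_j^+\cup E_j^-$ has probability $1/M$, so \eqref{eq:tv} applies. Writing $u=1-\alpha$, take
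\[
\ell(\alpha):=\psi(u)+\frac1{8M^2}-\delta .
\]
For $u$ in the $j$th segment,
\begin{equation}\label{eq:gap}
\Pi(u)-\ell(\alpha)=\delta-\tfrac12(u-u_j)^2 .
\end{equation}

To verify regularity, only $\ell_s\le\ell$ needs proof. The interval of length $\Pi(u)$ centred at $0$ has coverage $u$. By \eqref{eq:gap}, this suffices when $|u-u_j|\ge1/(8M)$. Otherwise let $u':=u-\delta/\mu_j$, so that $|u'-u_j|\le1/(4M)$. The points $\pm\Pi(u')/2$ are at distance at least $b$ from the ends of $E_j^\pm$. Moving the centre from $0$ to $b\sigma_{j,x}$ therefore raises the coverage from $u'$ to $u'+2b\theta/\mu_j=u$. The length is $\Pi(u')=\Pi(u)-\delta\le\ell(\alpha)$, as required.

Now fix $u$ in the $j$th segment. Since $\theta\le1/(2M)$, the function $\mu_jp_x-1$ is nonnegative on $E_i^\pm$ for $i<j$. It is nonpositive on $E_i^\pm$ for $i>j$ and outside the support. Its integral over the sets $E_i^\pm$ with $i<j$ is $\mu_j(j-1)/M-\Pi((j-1)/M)=\mu_ju-\Pi(u)$. So every measurable set $B\subseteq\R$ satisfies
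\[
\mu_j\pr(Y\in B\mid X=x)-|B|\le\mu_ju-\Pi(u)+\theta\sigma_{j,x}\bigl(|B\cap E_j^+|-|B\cap E_j^-|\bigr).
\]
Take $B=\hat C_\alpha(x)$ and average over the signs, the data, the randomization and $x$. The last bracket lies in $[-1/M,1/M]$, so by \eqref{eq:tv} the last term has mean at most $\theta/(8M)=\delta/2$. Validity and \eqref{eq:gap} give
\begin{equation}\label{eq:lower}
\E_\sigma\Delta(\alpha)\ge\Pi(u)-\frac\delta2-\ell(\alpha)=\frac\delta2-\frac12(u-u_j)^2 .
\end{equation}
This is at least $\delta/4$ on an interval of length $\sqrt{2\delta}$ within each segment.

If $M\ge4/|I_0|$, at least $M|I_0|/2$ whole segments correspond to levels in $I_0$. Since $\delta=\frac1{64}\sqrt{\rho_0/M}$, the levels in $I_0$ with $\E_\sigma\Delta\ge\delta/4$ then include a fixed set of measure at least $c_1M^{3/4}\rho_0^{1/4}$, where $c_1=|I_0|/16$. Choose the smallest integer $M\ge4/|I_0|$ for which this quantity is at least $w$, and let $F$ be a subset of measure $w$. Then $M\le C\max(1,w^{4/3}\rho_0^{-1/3})$. Consequently $M^3\rho_0\le C\max(\rho_0,w^4)\le1/4$ for small $c$, and $\delta\ge c\min\{\rho_0^{1/2},(\rho_0/w)^{2/3}\}$. Integrating \eqref{eq:lower} over $F$ and choosing the worst signs completes the proof.
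\end{proof}

The same proof shows that the curvature condition in \eqref{eq:regular} cannot be dropped. With $M=1$, the linear function $\Pi(1-\alpha)-\delta$ dominates $\ell_s$ on $[3/8,5/8]$. Relative to it, every valid rule has $\E_\sigma\Delta\ge\sqrt{\rho_0}/128$ at all these levels.

The next theorem concerns two restricted classes of rules. The first contains all rules that select one model, globally or locally, and all rules that average the models to form a centre. The second contains LCP-MS and the union form of the procedure of \citet{liang2024}.

\begin{theorem}\label{thm:selection}
Suppose that $I\subset(0,1/4]$ and $\rho_0\le1$. Consider either of the following classes of valid rules:
\begin{enumerate}
\item[(i)] $\hat C_\alpha(x)$ is always an interval;
\item[(ii)] $\hat C_\alpha(x)$ is always a finite union of closed intervals, each centred at some $f_k(x)$.
\end{enumerate}
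There exist $K$ models and a dictionary with $|\cH|\le s+1$ such that every rule in the class satisfies, for some regular pair $(P,\ell)$,
\[
\int_{I_0}\Delta(\alpha)\,d\alpha\ge c\rho_0^{1/2}.
\]
\end{theorem}

\begin{proof}
Take $M=1$ in \eqref{eq:theta}, use one sign $\sigma_x$ for each $x$, and let $\gamma:=\min(a_0,1/16)$. Write $\mathsf d_y$ for the point mass at $y$. Let $Q$ be the symmetric law on $[-3/4,3/4]$ that gives mass $u$ to the centred interval of length $\psi(u)$. Its density at the ends of that interval is $1/(1+u)$. Hence, for $u\in[0,1]$ and $\lambda:=1/\{4(1+u)\}\in[1/8,1/4]$, every measurable set $B$ satisfies
\begin{equation}\label{eq:Q}
\tfrac14Q(B)-\lambda|B|\le\Gamma:=\tfrac14u-\lambda\psi(u),\qquad\text{and}\quad\Gamma\ge0 .
\end{equation}
Below, $u$ is chosen as a function of $\alpha$. The \emph{gain} of a set is its conditional coverage given the covariate, minus $\lambda$ times its length.

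\emph{Class (i).} Append to the covariate an independent bit that equals $1$ with probability $\gamma$. If the bit is $0$, all models predict $0$ and $Y\sim\frac34\mathsf d_0+\frac14Q$. If it is $1$, the models are the $f_\omega$ with $b=5$, and
\[
Y\sim\sum_{\zeta=\pm1}\Bigl\{\frac{1+\theta\sigma_x\zeta}4\,\mathsf d_{5\zeta}+\frac14Q(\cdot-5\zeta)\Bigr\}.
\]
Let $u:=1-4\alpha+\gamma(2-\theta)\in(0,1)$ and $\ell(\alpha):=\psi(u)$. The selector of length $\ell(\alpha)$, centred at $5\sigma_x$ when the bit is $1$, has miscoverage $\alpha$. Since $\ell''=16$, the pair is regular.

By \eqref{eq:Q}, this selector has the largest possible gain when the bit is $0$. When the bit is $1$, its gain is $\Gamma^*:=(1+\theta)/4+\Gamma$. An interval that meets both clusters has length at least $17/2$, and so has negative gain. For an interval that meets exactly one cluster, let $\hat\zeta$ be the sign of that cluster, and otherwise let $\hat\zeta=1$. In all cases the gain is at most $\Gamma^*-\frac\theta2\one\{\hat\zeta\ne\sigma_x\}$.

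\emph{Class (ii).} Take the models $f_\omega$ with $b=5/4$, and let
\[
Y\sim\Bigl(\frac12-\gamma\Bigr)\mathsf d_0+\frac12Q+\gamma\sum_{\zeta=\pm1}\frac{1+\theta\sigma_x\zeta}2\,\mathsf d_{2b\zeta}.
\]
For $0\le t<2b$, the interval with centre $b\zeta$ and radius $b+t$ has coverage
\[
\frac34-\frac{\gamma(1-\theta\sigma_x\zeta)}2+\frac14Q([-t,t]).
\]
Let $u:=1-4\alpha+2\gamma(1-\theta)\in(0,1)$ and $\ell(\alpha):=2b+\psi(u)$. The selector with centre $b\sigma_x$ and length $\ell(\alpha)$ has miscoverage $\alpha$, and the pair is again regular. Its gain is $\Gamma^*:=\frac34-\gamma(1-\theta)/2-2b\lambda+\Gamma$. Since $2b\lambda\in[5/16,5/8]$,
\begin{equation}\label{eq:slack}
\Gamma^*-\gamma\theta\ge\tfrac{11}{16}-2b\lambda\ge\max(0,1-4b\lambda).
\end{equation}

An allowed set is the union of two possibly empty intervals centred at $-b$ and $b$. Call such an interval long if its radius is at least $b$, and short otherwise. A short interval has nonpositive gain, even after a piece is deleted from its end nearer the origin. Indeed, what remains contains no atom. If it overlaps $[-3/4,3/4]$ in length $v>0$, then its own length is at least $1+2v$, while its probability is at most $\min(v/2,1/4)\le(1+2v)/8$.

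If both intervals are short, the gain is thus at most $0$. If the union contains $[-2b,2b]$, the gain is at most $1-4b\lambda$. In these cases put $\hat\zeta=1$. In the remaining case exactly one interval is long, with centre $b\hat\zeta$ and radius less than $3b$, and the short one adds no gain. By \eqref{eq:Q} and \eqref{eq:slack}, the gain is always at most $\Gamma^*-\gamma\theta\one\{\hat\zeta\ne\sigma_x\}$.

\emph{Conclusion.} In both classes $\hat\zeta$ is determined by the reported set. By \eqref{eq:tv}, it differs from $\sigma_x$ with probability at least $7/16$ on average over the signs. Hence
\[
\E_\sigma\bigl[\pr\{Y\in\hat C_\alpha(X)\}-\lambda\E|\hat C_\alpha(X)|\bigr]\le1-\alpha-\lambda\ell(\alpha)-\frac{7\gamma\theta}{32}.
\]
Validity and $\lambda\le1/4$ give $\E_\sigma\Delta(\alpha)\ge\gamma\theta/2$ at every $\alpha\in I_0$. It remains to integrate over $\alpha$ and choose the worst signs.
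\end{proof}

\section{Discussion}

The square-root cost of not knowing the best model is unavoidable only at a vanishing fraction of coverage levels. A rule that selects among the models, even locally, can be made to pay it across the whole range. Theorem~\ref{thm:selection} also shows what an optimal rule must be able to do: return disconnected sets, and return sets that are not unions of intervals around the models. A weighted vote has both abilities. Which levels are difficult depends on $P$, so our results do not promise the faster rate at one prespecified level uniformly over distributions. Averaging over levels is, however, an established way of measuring conformal efficiency \citep{vovk2016}.

As in \citet{wang2026}, the coverage guarantee is marginal. A local version follows by thinning. Given a localizer $H$, keep each observation with probability $H(X_i)$. Conditionally on their number $m$, the retained points are independent draws from $P$ reweighted by $H$. Running the procedure on them with $\cH=\{1\}$ gives finite-sample coverage under that local distribution. If \eqref{eq:regular} holds for it, the average excess over the benchmark is of order $\{\log(mK)/m\}^{2/3}$ once this quantity is small.

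The procedure is randomized and splits the sample. By Theorem~\ref{thm:lower}, avoiding the split could improve only constants and the factor $\log n$, and we do not know whether that factor is needed for fixed $K$. Each round uses polynomially many weights and one-dimensional monotone root finding, but the grids were chosen to simplify the proofs, and we have not evaluated the method numerically. A deterministic and economical version with the same guarantee would be of interest.

\end{document}
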